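# Distributed Convolutional Sparse Coding with Pairwise Interferences: Bounds Independent of the Schedule and of the Number of Cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** DICOD runs greedy coordinate descent on $M$ segments of a signal of length $T$. Its convergence theorem assumes bounded relative core speeds and gives no rate. We remove this assumption and prove bounds that depend on $T$ and $M$ only through the segment length $L\approx T/M$. We assume that interferences are pairwise, which acknowledgments enforce under arbitrary finite delays. We also assume that no pattern is a shifted multiple of another, or else that steps are slightly damped. For a bounded signal and a tolerance $\epsilon$, every core makes $O(\epsilon^{-4}+L\epsilon^{-2})$ nonzero updates and sends $O(\epsilon^{-4})$ messages. The cost per sample is within $O(\epsilon)$ of its minimum after $L\epsilon^{-2}+\epsilon^{-6}$ rounds, however unevenly the cores work within a round. If the atoms in use are well conditioned, the error decays to the tolerance level at rate $1-c/L$ per round, and this order in $L$ is optimal.

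## 1 Introduction

Convolutional sparse coding describes a long recording by a few short patterns and the times at which they occur. Distant parts of the recording interact weakly, so the computation can be shared between cores. The DICOD algorithm of Moreau, Oudre and Vayatis ([1, 2]) gives one time segment to each core. The core runs greedy coordinate descent and informs its neighbors of changes made near a border.

Theorem 1 of [1] states that DICOD converges if shifted patterns are never perfectly correlated and every non-optimal core is updated once in every $A$ iterations. The later version [2] adds a short-delay hypothesis, used to ensure that updates interfere only in pairs. The speedup estimates in both papers are in expectation, for cores that advance together and updates spread uniformly in time. DiCoDiLe ([3]) extends the method to images with soft-locks.

General analyses of asynchronous methods need a maximum-norm contraction ([4]), bounded delays or step sizes tied to the delays ([4, 5, 6, 7]), or a master node with random coordinates ([8]). Sequential methods with an unrestricted order have also been studied. Dykstra's algorithm, which is dual to coordinate descent ([9]), converges on polyhedra in any fair order ([10]). Products of projections onto subspaces or polyhedral cones have finite length in finite dimension ([11, 12]). The proof in [11] is an induction on the number of subspaces, and its constants depend on that number. For DICOD, the corresponding number is $M$, which grows with the signal.

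This paper gives guarantees that are uniform in both the schedule and the number of cores. To our knowledge, they are the first of this kind for DICOD. Under pairwise interferences, Theorem 1 removes $A$ and bounds the work of each individual core, without strong convexity. Theorem 2 shows that, for well-conditioned atoms, a linear rate with the full $M$-fold acceleration holds deterministically at arbitrary core speeds. Both results concern one-dimensional signals.

## 2 DICOD under an Arbitrary Schedule

### 2.1 The coding problem and its coordinate updates

Let $x$ be a signal in $\mathbb R^P$ of length $T$, and let $\boldsymbol D_1,\dots,\boldsymbol D_K$ be nonzero patterns of length $S$. For $\lambda>0$, the cost is $\frac12\|x-z*\boldsymbol D\|^2+\lambda\|z\|_1$. A coordinate is a pair $i=(k,t)$, with position $t_i=t\in[0,ML)$. We take $T=ML+S-1$ and $L\ge 2S$. Unmarked norms are Euclidean.

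We multiply $z_k$ by $\|\boldsymbol D_k\|$ once and for all. The cost becomes

$$E(z)=\tfrac12\|r(z)\|^2+\sum_i\lambda_i|z_i|,\qquad r(z)=x-\Phi z,\qquad \lambda_i=\lambda/\|\boldsymbol D_k\|.$$

The columns $\phi_i$ of $\Phi$, called atoms, are the normalized shifted patterns. The matrix $G=\Phi^\top\Phi$ has unit diagonal, and $G_{ij}=0$ when $|t_i-t_j|\ge S$. Set $E^*=\min E$ and $\mu=\max_{t_i\ne t_j}|G_{ij}|$.

With $\mathrm{Sh}(u,\lambda)=\mathrm{sign}(u)(|u|-\lambda)_+$, the optimal increment of coordinate $i$ is

$$\Delta_i(z)=\mathrm{Sh}\big(z_i+\langle\phi_i,r(z)\rangle,\lambda_i\big)-z_i .$$

It satisfies

$$\langle\phi_i,r(z)\rangle-\Delta_i(z)\in\lambda_i\,\partial|\cdot|\,\big(z_i+\Delta_i(z)\big),\tag{1}$$

and $z$ minimizes $E$ exactly when $\Delta(z)=0$. Changing $z_j$ by $\delta$ changes $\Delta_i$ by at most $|\delta|$, and not at all if $|t_i-t_j|\ge S$.

### 2.2 Runs, interferences and rounds

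Core $m$ owns the set $\mathcal C_m$ of coordinates with position in $[(m-1)L,mL)$. Each border between segments has two *zones*, the $S-1$ positions on either side of it. Coordinates of different cores are coupled only if they lie in the two zones of one border.

**Algorithm 1.** DICOD with tolerance $\epsilon_0\ge0$ and step $\theta\in[2/3,1]$. Starting from $z=0$, each core repeats:

1. Retrieve the messages that have arrived.
2. Select $i=(k,t)\in\mathcal C_m$ maximizing $|\Delta_i|/\|\boldsymbol D_k\|$, computed from the core's current information.
3. If this maximum is below $\epsilon_0$, change nothing. Otherwise add $\theta\Delta_i$ to $z_i$.
4. If a coordinate in a zone has changed, send the change to the core across that border.

The algorithm of [1, 2] is the case $\theta=1$. A pass that changes nothing is a *null update*, and a paused core is regarded as making null updates.

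Number the updates $q=0,1,\dots$ in the order in which they are written. Update $q$ adds $\delta_q$ to coordinate $i_q$, taking $z^q$ to $z^{q+1}$. It *misses* an earlier update if that update was sent to its core and has not been retrieved. Its *view* $\hat z^q$ is $z^q$ with the missed updates removed. Two nonzero updates *interfere* if they lie in the two zones of one border and the later one misses the earlier one.

Put $\epsilon=\theta\epsilon_0\min_k\|\boldsymbol D_k\|$ and $\nu=\max_k\|\boldsymbol D_k\|/(\theta\min_k\|\boldsymbol D_k\|)$. A nonzero update has $\delta_q=\theta\Delta_{i_q}(\hat z^q)$ and $|\delta_q|\ge\epsilon$. By the greedy rule, every update $q$ of core $m$ satisfies

$$|\Delta_i(\hat z^q)|\le\nu\max(|\delta_q|,\epsilon)\qquad\text{for all }i\in\mathcal C_m.\tag{2}$$

Progress is measured in *rounds* $[b_s,b_{s+1})$, with $b_0=0$. An update of round $s$ is *fresh* if it misses no update made before $b_s$. The round ends as soon as every core has made a fresh update. There is no limit on the number of updates that a core makes in a round.

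## 3 Properties of DICOD without Speed Assumptions

### 3.1 Convergence and Work per Core

The margin left by one interference is

$$\alpha=\frac1\theta-\frac{1+\mu}2\le1 .$$

Let $X>0$ bound the norm of $x$ on every window of $S$ consecutive samples.

**Theorem 1.** *Suppose that the following hypotheses hold.*

**H1.** $\alpha>0$.

**H2.** *Every core makes infinitely many updates, null ones included, and every message is eventually retrieved.*

**H3.** *Every update misses at most one update of each neighbor, and interferes with at most one other update.*

*(i) If $\epsilon=0$, then $E(z^q)\to E^*$ and the distance from $z^q$ to the set of minimizers tends to $0$.*

*(ii) If $0<\epsilon\le X$, put $N=6400\,\alpha^{-3}(X/\epsilon)^4$. Over the whole run, each core sends at most $2N$ changes to its neighbors, and its number of nonzero updates is at most*

$$N+\frac{11L}{\alpha S}\Big(\frac X\epsilon\Big)^2 .$$

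*(iii) If $0<\epsilon\le\min(1,X)$ and $s\ge L\epsilon^{-2}+\epsilon^{-6}$, then*

$$E(z^q)-E^*\le C\epsilon T\qquad\text{for all }q\ge b_s,$$

*where $C$ depends only on $\boldsymbol D,\lambda,\theta$ and $X$.*

For $\theta=1$, **H1** is the correlation hypothesis of [1]. For $\theta<1$ it holds for every dictionary. **H2** is plain fairness, and replaces the uniform bound $A$. **H3** makes explicit the way short delays are used in [2]. It holds when the cores work in lock step. Example 1 shows that a hypothesis of this kind is needed, although [1] states none.

Part (i) adapts classical arguments for unrestricted orders, and the quantitative content is in (ii) and (iii). The decrease of the cost alone allows $O(T/\epsilon^2)$ updates, all of which might fall on one core. Part (ii) shows that no schedule can concentrate the work in this way.

Hypothesis **H3** can be enforced on any network with ordered channels, such as those of MPI, by the classical stop-and-wait rule.

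> **Acknowledgment rule.** A core acknowledges each change when it retrieves it. If step 2 selects a nonzero update in a zone whose previous change is not yet acknowledged, the core returns to step 1, and this pass is not counted as an update.

**Proposition 1.** *Suppose that messages between neighbors, acknowledgments included, arrive in order after finite delays, and that each pass takes finite time. With the acknowledgment rule, H2 and H3 hold.*

*Proof.* A waiting core keeps retrieving and acknowledging, so every wait ends. This gives H2. A second change is sent through a border only after the first has been retrieved. Hence an update misses at most one change from each neighbor.

Suppose that an update $p$ of core $m$ interferes with two updates $q<q'$ of its neighbor. Core $m$ made $p$ without knowing $q$, so it sent $p$ before acknowledging $q$. The neighbor retrieved this acknowledgment before computing $q'$, so it had also retrieved $p$. Thus $q'$ follows $p$ and does not miss it, a contradiction. ∎

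### 3.2 Linear Rate and Speedup

**Theorem 2.** *Assume H1, H2, H3 and the following hypothesis.*

**H4.** *Some set $J$ of coordinates contains the support of a minimizer $z^*$ and every coordinate changed by the run, and $G_{JJ}\succeq\sigma I$ with $\sigma\in(0,1]$.*

*There are $C>0$ and $c\in(0,1)$, depending only on $K,S,\sigma,\alpha$ and $\nu$, such that for every $\epsilon\ge0$, every $s\ge0$ and every $q\ge b_s$,*

$$\|z^q-z^*\|^2\le C\Big(1-\frac cL\Big)^{s}\|z^*\|^2+C\epsilon^2T .$$

By Parseval's identity, **H4** holds for all signals if the $P\times K$ matrix $\widehat D(\omega)$ of Fourier transforms of the normalized patterns satisfies $\widehat D(\omega)^*\widehat D(\omega)\succeq\sigma I$ at every frequency. This requires $K\le P$. For overcomplete dictionaries, **H4** is a condition on the atoms that the run uses.

Both **H1** and **H4** hold for every dictionary once a ridge term $\frac w2\|z\|^2$ is added to the original cost. Indeed, this term amounts to $K$ extra channels, and gives $\sigma=w/(w+\max_k\|\boldsymbol D_k\|^2)$.

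For $\epsilon=0$, relative accuracy $\zeta$ is therefore reached in $O\big(\frac TM\log\frac2\zeta\big)$ rounds. With the acknowledgment rule, a round lasts at most a constant times the longest pass plus the longest delay, since a core waits for at most one round trip. A pass costs $O(T/M)$ for a fixed dictionary. When delays are of that order too, the running time is $O\big((T/M)^2\log\frac2\zeta\big)$. This is the quadratic scaling in $M$ predicted in [1, 2], obtained here with no model for the positions of the updates or for the order in which the cores act.

## 4 Examples and Limits

**Example 1 (two interferences can prevent convergence).** Take $S=P=M=2$, $\lambda=\theta=1$ and $\epsilon=0$. In the original scaling, let

$$\boldsymbol D_1=(0,e_1),\qquad \boldsymbol D_2=(0,e_2),\qquad \boldsymbol D_3=\big(\tfrac12(e_1+e_2),0\big),$$

so that $\mu=1/\sqrt2$. Let $x[L]=2(e_1+e_2)$, with $x$ zero elsewhere. Only $z_1[L-1]$, $z_2[L-1]$ and $z_3[L]$ can move.

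Core 2 sets $z_3[L]=2$. Missing this, core 1 sets its two coordinates to $1$. All messages are then retrieved. Core 2 now resets its coordinate to $0$, and core 1, missing this, resets both of its own. The run is back at $z=0$, which is not optimal, and it can repeat forever. Each core acts once in every three updates. So "at most one other update" in **H3** cannot be replaced by "at most two".

**Example 2 (the order $1/L$ is optimal).** Take $K=P=1$, $\boldsymbol D_1=(1,0)$, $\lambda=\theta=1$, $\epsilon=0$ and $x\equiv2$, so that $z^*\equiv1$. In lock step, each core changes one coordinate per round. Hence $\|z^{b_s}-z^*\|^2=(1-s/L)\|z^*\|^2$ for $s\le L$, and $c/L$ in Theorem 2 cannot be replaced by a quantity of larger order.

We do not claim that the powers of $\epsilon$ in Theorem 1 are optimal. The constants in our proof of Theorem 2 degrade roughly exponentially with $KS/\sigma$.

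## 5 Proofs

### 5.1 Descent and convergence

For a window $I=[a,b)$ of updates, let $V(I)=\sum_{q\in I}\delta_q^2$. Let $V^-(I)$ be the sum of $\delta_p^2$ over the updates $p<a$ that are missed by some update of $I$. Write $V_s=V([b_s,b_{s+1}))$ and $V_{-1}=0$. Messages sent before $b_s$ are retrieved by the end of round $s$, so

$$V^-(I)\le V_{s-1}\quad\text{whenever $I$ starts at }b_s.\tag{3}$$

Consider a nonzero update $q$ at $i=i_q$, and set $\omega_q=\langle\phi_i,r(\hat z^q)-r(z^q)\rangle$. By H3, either $\omega_q=0$, or $\omega_q=G_{i,i_p}\delta_p$ for the unique update $p$ interfering with $q$, where $p<q$. By (1),

$$\chi_q:=\langle\phi_i,r(z^q)\rangle+\omega_q-\delta_q/\theta\ \in\ \lambda_i\,\partial|\cdot|\,(z_i^q+\delta_q/\theta).$$

For any convex $\psi$ and any $\xi\in\partial\psi(u+\delta/\theta)$,

$$\psi(u+\delta)-\psi(u)\le\theta\big(\psi(u+\delta/\theta)-\psi(u)\big)\le\xi\delta.\tag{4}$$

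Apply this to $\lambda_i|\cdot|$ and expand the quadratic term. This gives

$$E(z^{q+1})-E(z^q)\le-\big(\tfrac1\theta-\tfrac12\big)\delta_q^2+\omega_q\delta_q.\tag{5}$$

We have $|\omega_q\delta_q|\le\frac\mu2(\delta_p^2+\delta_q^2)$, and the interfering pairs are disjoint. Summing over $I$,

$$E(z^b)+\alpha V(I)\le E(z^a)+\tfrac12V^-(I).\tag{6}$$

In particular $E(z^q)\le E(0)$, the iterates are bounded, and $\sum_q\delta_q^2\le E(0)/\alpha$.

*Proof of Theorem 1(i).* We have $\delta_q\to0$, and hence $\hat z^q-z^q\to0$ by H2 and H3. By (5), the increases of $E(z^q)$ are summable, so $E(z^q)$ converges. Let $z^{a_n}\to\bar z$ be a convergent subsequence, and suppose that $F=\{i:\Delta_i(\bar z)\neq0\}$ is not empty. By (1) at the coordinates outside $F$, there is $C$ such that for all $z$,

$$E(z)-E(\bar z)\ge\tfrac12\|\Phi(z-\bar z)\|^2-C\sum_{i\in F}|z_i-\bar z_i| .$$

Let $q_n\ge a_n$ be the first update by a core that owns a coordinate of $F$. Then $z^{q_n}$ and $z^{a_n}$ agree on $F$, and $E(z^{q_n})\to E(\bar z)$. It follows that $\Phi z^{q_n}\to\Phi\bar z$. Thus $\Delta_i(\hat z^{q_n})\to\Delta_i(\bar z)\ne0$ for every $i\in F$, which contradicts (2). So every cluster point is a minimizer. ∎

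### 5.2 A local energy bound

We localize the cost with an exponential weight. Such weights are standard for evolution equations, and the special role of dimension one for energy transport appears in [13]. Here the transported energy is controlled by an induction over all centers at once.

*Proof of Theorem 1(ii).* Let $\eta=(\alpha\epsilon/(24X))^2$, so that $\eta\le\alpha/8$. For $\tau\in\mathbb Z$, put $w_\tau(t)=e^{-\eta|t-\tau|/S}$ and

$$E_\tau(z)=\tfrac12\sum_tw_\tau(t)\|r(z)[t]\|^2+\sum_iw_\tau(t_i)\lambda_i|z_i| .$$

Cutting $x$ into windows of length $S$ on each side of $\tau$ gives $E_\tau(0)\le X^2/(1-e^{-\eta})\le2X^2/\eta$. Also, $|w_\tau(t)/w_\tau(t')-1|\le2\eta$ when $|t-t'|<S$.

Write $w_q=w_\tau(t_{i_q})$, and let $\bar r_q$ be the norm of $r(z^q)$ on $[t_{i_q},t_{i_q}+S)$. Update $q$ changes the residual only on that window. By Cauchy–Schwarz,

$$E_\tau(z^{q+1})-E_\tau(z^q)\le w_q\big(E(z^{q+1})-E(z^q)\big)+\eta w_q\big(2\bar r_q|\delta_q|+\delta_q^2\big).$$

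If $\omega_q\ne0$, the interfering update $p$ is at distance less than $S$, so $w_q\le(1+2\eta)w_p$. Summing with (5), we obtain for every $n$ and $\tau$

$$E_\tau(z^n)+\sum_{q<n}w_q\Big[(\alpha-2\eta)\delta_q^2-2\eta\,\bar r_q|\delta_q|\Big]\le\frac{2X^2}\eta.\tag{7}$$

We claim that for every $n$ and $\tau$,

$$E_\tau(z^n)+\frac\alpha2\sum_{q<n}w_q\delta_q^2\le\frac{2X^2}\eta.\tag{8}$$

This holds for $n=0$. Assume it for all indices below $n$. For $q<n$, the choice $\tau=t_{i_q}$ gives $\bar r_q^2\le4e^\eta X^2/\eta\le9X^2/\eta$. Hence $2\eta\bar r_q\le6X\sqrt\eta=\alpha\epsilon/4$. Nonzero updates have $|\delta_q|\ge\epsilon$, so each bracket in (7) is at least $\alpha\delta_q^2/2$. This proves (8).

Within distance $S/\eta$ of $\tau$, the weight is at least $1/e$. By (8), this interval receives at most

$$\frac{4eX^2}{\alpha\eta\epsilon^2}\le\frac{11X^2}{\alpha\eta\epsilon^2}\le N$$

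nonzero updates. One such interval covers a zone, and at most $1+L\eta/S$ of them cover a segment. Both bounds follow. ∎

*Proof of Theorem 1(iii).* Here $C$ depends only on $\boldsymbol D,\lambda,\theta,X$. Note that $E(0)\le CT$. By (8) and (1), every iterate satisfies

$$|z_i|\le C\epsilon^{-2},\qquad|\Delta_i(z)|\le C\epsilon^{-1},\qquad\sum_{i\in\mathcal C_m}|z_i|\le C(L+\epsilon^{-2}).\tag{9}$$

Let $\chi_i$ be the left side of (1). For any $z'$, we have $\lambda_i|z'_i|\ge\chi_iz'_i$ and $\lambda_i|z_i|\le\chi_iz_i+2\lambda_i|\Delta_i(z)|$. With the convexity of the quadratic term, this yields

$$E(z)-E(z')\le\sum_i|\Delta_i(z)|\,\big(2\lambda_i+|z_i-z'_i|\big).\tag{10}$$

By (ii), the run is eventually constant, equal to some $z^\dagger$. By H2 and (2), $|\Delta_i(z^\dagger)|\le\nu\epsilon$ for all $i$. Iterates and minimizers have $\ell_1$ norm at most $CT$, so (10) gives $E(z^\dagger)-E^*\le C\epsilon T$.

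Among the first $s$ rounds, choose one whose sum of squared steps $V$ is at most $E(0)/(\alpha s)\le CT/s$. Let $b$ be its end, and let $q_m$ be a fresh update of core $m$ in it. Apply (10) to $z=z^b$ and $z'=z^\dagger$, and split the coordinates in two classes.

- At most $2KSV/\epsilon^2$ coordinates are at distance less than $S$ from a position changed in this round. By (9), each contributes at most $C\epsilon^{-3}$.
- Every other $i\in\mathcal C_m$ has $\Delta_i(z^b)=\Delta_i(\hat z^{q_m})$, whose modulus is at most $\nu(\epsilon+|\delta_{q_m}|)$. Since $\sum_m|\delta_{q_m}|\le V/\epsilon$, these coordinates contribute at most $C\epsilon T+C(L+\epsilon^{-2})V/\epsilon$.

Therefore

$$E(z^b)-E(z^\dagger)\le C\epsilon T+C(L\epsilon^{-1}+\epsilon^{-5})T/s\le C\epsilon T.$$

Finally, (3) and (6) give $E(z^q)\le E(z^b)+V/2$ for $q\ge b$, and $V\le C\epsilon T$. ∎

### 5.3 A maximal inequality on a chain

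From now on, assume H4 and discard the coordinates outside $J$. Then $\sigma I\preceq G\preceq\Lambda I$ with $\Lambda=2KS$, by Gershgorin's theorem. Put $\kappa=\Lambda/\sigma$ and $\rho=1-1/\kappa$. Note that $\sum_{l\in\mathbb Z}\rho^{|l|}\le2\kappa$.

Cut each segment into *cells* of between $S$ and $2S$ consecutive positions, numbered $1,\dots,n_c$ along the signal. The matrix $G$ is block tridiagonal with respect to the cells. Write $y_j$ for the restriction of $y$ to cell $j$, and set $h_j(y)=\|\Delta(y)_j\|$.

The first lemma is a nonlinear form of the decay of inverses of band matrices ([14]).

**Lemma 1.** *Let $v=y-y'$. Then*

$$\|\Delta(y)_j-\Delta(y')_j\|\le2\kappa\sum_{|l-j|\le1}\|v_l\|,\qquad\|v\|\le\kappa\|\Delta(y)-\Delta(y')\|.\tag{11}$$

*Let $R$ be a set of cells. Put $g_l=h_l(y)+h_l(y')$ for $l\in R$, $g_l=\|v_l\|$ for $l\notin R$ adjacent to $R$, and $g_l=0$ otherwise. Then*

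$$\|v_j\|\le\kappa\sum_l\rho^{|l-j|}g_l\qquad\text{for }j\in R.\tag{12}$$

*Proof.* Soft thresholding is nondecreasing and 1-Lipschitz. So $\Delta(y)-\Delta(y')=\Theta(I-G)v-v$ for a diagonal matrix $\Theta$ with entries in $[0,1]$. This gives the first inequality.

Row $i$ of this identity can be written

$$(1-\Theta_i+\Theta_i\Lambda)\,v_i=\Theta_i\Lambda\,\big((I-G/\Lambda)v\big)_i+\Delta_i(y')-\Delta_i(y).$$

Hence $v=Qv+f$, where $Q=\Theta'(I-G/\Lambda)$, the diagonal matrix $\Theta'$ has entries in $[0,1]$, and $|f_i|\le|\Delta_i(y)-\Delta_i(y')|$. Since $\|Q\|\le\rho$, the second inequality follows.

For (12), first make $y'$ equal to $y$ on the cells that are neither in $R$ nor adjacent to it. This leaves $h_l(y')$ unchanged for $l\in R$. In the rows outside $R$, replace $\Theta'_i$ by $0$ and $f_i$ by $v_i$. We still have $v=Qv+f$, and now $\|f_l\|\le g_l$ for all $l$. In the series $v=\sum_{n\ge0}Q^nf$, block $(j,l)$ of $Q^n$ vanishes for $n<|l-j|$ and has norm at most $\rho^n$. Summing gives (12). ∎

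The next lemma is the main step. If a cell moves only when it is nearly optimal, then small steps cannot add up to a large displacement, whatever their number and the length of the chain.

**Lemma 2.** *Let $d_1,\dots,d_{n_c}\ge0$ and let $(y^u)$ be a finite sequence. Suppose that each step $y^u\to y^{u+1}$ changes a single cell $j$, with*

$$\|y^{u+1}-y^u\|\le d_j\quad\text{and}\quad h_j(y^u)\le d_j.$$

*Let $o_j=\max_{u,u'}\|y_j^u-y_j^{u'}\|$. Then $\|o\|\le C\|d\|$, where $C$ depends only on $\kappa$.*

*Proof.* A *stretch* is an interval of times. The *displacement* of a cell over a stretch is the distance between its values at the two ends. A cell is *idle* in a stretch if it makes no step there. We add two empty idle cells $0$ and $n_c+1$, and set $d_l=o_l=0$ outside $[1,n_c]$. Let $B=28\kappa^3$.

*Step 1: between two idle cells.* Suppose that two cells are idle in a stretch and enclose $n$ cells, all with $d_l\le\bar d$. We show by induction on $n$ that each enclosed cell has displacement at most $B^n\bar d$. (Inductions on the number of active blocks are used in [11].)

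There is nothing to prove for $n=0$. Let $R$ be the set of enclosed cells that are not idle, and let $j\in R$. Before its first step and after its last step, $j$ is idle. The induction hypothesis bounds the displacement of its two neighbors by $B^{n-1}\bar d$ in each of these periods. By (11), at both ends of the stretch,

$$h_j\le\bar d+2\kappa(\bar d+2B^{n-1}\bar d)\le7\kappa B^{n-1}\bar d.$$

The cells outside $R$ and adjacent to it are idle. So (12) bounds the displacement by $2\kappa^2\cdot14\kappa B^{n-1}\bar d=B^n\bar d$.

*Step 2: next to one idle cell.* Fix an integer $W\ge1$, and let $C_W$ denote constants depending only on $\kappa$ and $W$. We show that if $j$ is idle in a stretch, then cell $j\pm1$ has displacement at most

$$f_j^\pm=C_W\max_{|l-j|\le W}d_l+\kappa\rho^Wo_{j\pm(W+1)}.\tag{13}$$

By symmetry, consider $j+1$. If $j+W\ge n_c$, Step 1 applies. Otherwise, renumber the cells so that $j=0$. Let $\bar d=\max_{1\le l\le W}d_l$ and $\ell=WB^W\bar d$, and let $\underline u$ be the start of the stretch. Call a time of the stretch *balanced* if $h_l\le7\kappa\ell$ at that time for all $l=1,\dots,W$. By (12) with $R=\{1,\dots,W\}$, the set $\mathcal B$ of values of cell $1$ at balanced times has diameter at most

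$$14\kappa^3\ell+\kappa\rho^Wo_{W+1}.$$

Take any time $u_0$ of the stretch and go backwards. For $l=1,\dots,W$ in turn, let $u_l$ be the last index in $[\underline u,u_{l-1})$ at which cell $l$ makes a step. Cells $0$ and $l$ are idle from $u_l+1$ to $u_{l-1}$. By Step 1, each of the cells $0,\dots,l$ has displacement at most $B^W\bar d$ from $u_l$ to $u_{l-1}$. There are two cases.

- Some $u_l$ does not exist. For the first such $l$, cell $l$ is idle from $\underline u$ to $u_{l-1}$, and Step 1 applies to that period too. Hence $\|y_1^{u_0}-y_1^{\underline u}\|\le\ell$.
- All the $u_l$ exist. We have $h_l(y^{u_l})\le\bar d$, and each of the cells $l-1,l,l+1$ has displacement at most $\ell$ from $u_W$ to $u_l$. By (11), $h_l(y^{u_W})\le\bar d+6\kappa\ell$. So $u_W$ is balanced, and $\|y_1^{u_0}-y_1^{u_W}\|\le\ell$.

Thus cell $1$ always lies within $\ell$ of its initial value or within $\ell$ of $\mathcal B$. If it ever gets farther than $\ell$ from its initial value, then at the first such time it is within $\ell+\bar d$ of that value, and also within $\ell$ of $\mathcal B$. Its displacement is therefore at most $3\ell+\bar d+\operatorname{diam}\mathcal B$. This proves (13).

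*Step 3: absorption.* Let $R$ be the set of cells that make at least one step, and let $j\in R$. Between any time and the adjacent step of $j$, the cell $j$ is idle. By (11) and (13), at all times

$$h_j\le H_j:=(1+2\kappa)d_j+2\kappa(f_j^++f_j^-).$$

Cells outside $R$ never move. So (12) gives $o_j\le2\kappa\sum_l\rho^{|l-j|}H_l$ for every $j$. By Young's convolution inequality,

$$\|o\|\le4\kappa^2\|H\|\le C_W\|d\|+16\kappa^4\rho^W\|o\|.$$

Choose the least $W$ with $16\kappa^4\rho^W\le\frac12$. It depends only on $\kappa$, and the lemma follows. ∎

### 5.4 Proof of Theorem 2

Here $C$ depends only on $K,S,\sigma,\alpha,\nu$. Write $v^q=z^q-z^*$.

*Step 1: oscillation in a window.* For a finite window $I=[a,b)$, let $o_j$ be the diameter of $\{z_j^q:a\le q\le b\}$. We claim that

$$\|o\|^2\le C\big(V(I)+V^-(I)\big).\tag{14}$$

Let $d'_j$ be the largest $|\delta_q|$ over the updates of $I$ in cell $j$. Let $d''_j$ be the largest $|\delta_p|$ over the updates in cells $j\pm1$ that are missed by an update of $I$. Empty maxima are $0$.

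A cell lies inside one segment, and an update misses at most two others. By (2), a nonzero update $q\in I$ in cell $j$ therefore satisfies $|\Delta_i(z^q)|\le\nu d'_j+2d''_j$ for every $i$ in that cell. So Lemma 2 applies to the nonzero updates, with $d_j=\sqrt{2KS}\,(\nu d_j'+2d_j'')$. Each update enters at most three of the $d_j$, which gives (14).

*Step 2: the error at the end of a round.* Let $I$ be round $s$, with end $b=b_{s+1}$, and let $q_m$ be a fresh update of core $m$ in it. By (2),

$$\sum_m\sum_{i\in\mathcal C_m}\Delta_i(\hat z^{q_m})^2\le\nu^2K\,(LV_s+\epsilon^2T).$$

The view $\hat z^{q_m}$ differs from $z^{q_m}$ by at most two updates of the round, and each update is sent to at most one core. In each cell $j$, $z^{q_m}$ differs from $z^b$ by at most $o_j$. Apply the first inequality of (11) cell by cell, and then the second one with $\Delta(z^*)=0$. With (14) and (3), we obtain

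$$\|v^{b_{s+1}}\|^2\le\kappa^2\|\Delta(z^{b_{s+1}})\|^2\le CL(V_s+V_{s-1})+C\epsilon^2T.\tag{15}$$

*Step 3: the steps that remain.* We claim that for every finite window $I=[a,b)$,

$$V(I)\le C\big(\|v^a\|^2+V^-(I)\big).\tag{16}$$

Inequality (6) does not suffice, because $E(z^a)-E^*$ can be of first order in $\|v^a\|$. We therefore cap the slopes of the penalty. Let $\chi_i^*=\langle\phi_i,r(z^*)\rangle$ and

$$\psi_i(u)=\lambda_i|z_i^*+u|-\lambda_i|z_i^*|-\chi_i^*u.$$

This function is convex, nonnegative by (1), and zero at $0$. For a nonzero update $q$ at coordinate $i$,

$$\xi_q:=\chi_q-\chi_i^*=-(Gv^q)_i+\omega_q-\delta_q/\theta\ \in\ \partial\psi_i(v_i^q+\delta_q/\theta).$$

Let $\Xi_i$ be the largest $|\xi_q|$ over such updates in $I$, or $0$ if there are none. Define

$$\tilde\psi_i(u)=\inf_{u'}\big\{\psi_i(u')+\Xi_i|u-u'|\big\}.$$

Then $\tilde\psi_i$ is convex and $0\le\tilde\psi_i(u)\le\min(\psi_i(u),\Xi_i|u|)$. An affine minorant of $\psi_i$ with slope at most $\Xi_i$ in modulus also minorizes $\tilde\psi_i$. Hence $\xi_q$ is a subgradient of $\tilde\psi_i$ at $v_i^q+\delta_q/\theta$.

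By (4), the nonnegative function $\frac12v^\top Gv+\sum_i\tilde\psi_i(v_i)$ then satisfies (5) on $I$ in place of $E$. Summing as in (6),

$$\alpha V(I)\le\tfrac\Lambda2\|v^a\|^2+\|\Xi\|\,\|v^a\|+\tfrac12V^-(I).\tag{17}$$

For $i$ in cell $j$ and $q\in I$, we have $|(Gv^q)_i|\le\Lambda\sum_{|l-j|\le1}(\|v^a_l\|+o_l)$. A cell has at most $2KS$ coordinates, and the sum of $\omega_q^2$ over the nonzero updates of $I$ is at most $V(I)+V^-(I)$. With (14), this gives

$$\|\Xi\|^2\le C\big(\|v^a\|^2+V(I)+V^-(I)\big).$$

Insert this in (17) and absorb $V(I)$ by the arithmetic–geometric mean inequality. This proves (16).

*Step 4: recursion.* Let $U_s=\sum_{s'\ge s}V_{s'}$, which is finite by (6). By (16), $U_{-1}=U_0\le C\|z^*\|^2$. Now take $a=b_{s+1}$ in (16) and let $b\to\infty$. By (3) and (15), there is a constant $C_1\ge1$ such that

$$U_{s+1}\le C_1L\,(U_{s-1}-U_{s+1})+C_1\epsilon^2T.$$

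With $\gamma=C_1L/(1+C_1L)\ge\frac12$, this reads $U_{s+1}\le\gamma U_{s-1}+(1-\gamma)C_1\epsilon^2T$. Hence

$$U_{s-1}\le2\gamma^{s/2}U_0+C_1\epsilon^2T\qquad(s\ge0).$$

Let $q\ge b_s$. For all large $n$, (14) and (3) give $\|z^q-z^{b_n}\|^2\le CU_{s-1}$. Since $V_n\to0$, (15) gives $\limsup_n\|v^{b_n}\|^2\le C\epsilon^2T$. Therefore

$$\|v^q\|^2\le C\gamma^{s/2}\|z^*\|^2+C\epsilon^2T.$$

As $\gamma^{1/2}\le1-1/(4C_1L)$, the theorem holds with $c=1/(4C_1)$. ∎
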